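\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cS}{\mathcal S}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\title{Noise Asymmetry Determines the Number of Machines for Distributed Kernel-based Robust Gradient Descent at a Fixed Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng, Mao and Guo proved that distributed kernel-based robust gradient descent (DKRGD) attains the optimal rate $N^{-r/(2r+s)}$ on about $m_0=N^{(2r+s-1)/(4r+2s)}$ machines, if the outputs are bounded and the scale $\sigma$ of the loss grows polynomially in the sample size $N$. For $1/2<r\le1$ and smooth, possibly nonconvex losses, we obtain this rate with a fixed $\sigma$, with a sub-Gaussian confidence term, and with no moment condition on the noise beyond centring of its bounded score. Up to logarithms, the largest admissible number of machines is then $\min\{m_0^2,m_0/\alpha\}$, where $\alpha\in[0,1]$ measures the asymmetry of the noise. Thus symmetry squares the number of machines, while $m_0$ cannot be improved for skewed noise. For every $r>1/2$ we also weaken the conditions on both the scale and the number of machines under the original hypotheses.
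\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 68T05, 68W15, 62G08, 62G35

\section{Introduction}

When data are too numerous for one computer, or cannot be pooled, a common remedy is to fit a model on each part and average the results. For kernel least squares this preserves the optimal learning rate as long as the number of parts is not too large \cite{ZDW,LZ,LC}. To limit the influence of outliers, the square loss can be replaced by a robust loss $l_\sigma(u)=G(u^2/\sigma^2)$ \cite{GHS}.

Meng, Mao and Guo \cite{MMG} analyzed the combination of these two ideas. Let $N$ be the sample size, $r>1/2$ the source exponent, $s$ the capacity exponent and $p$ the H\"older exponent of $G'$ at zero. For bounded outputs, their Theorem~1 gives, with confidence $1-\delta$, an error of order
\begin{equation}\label{eq:old}
\max\Big\{N^{-\frac r{2r+s}},\,N^{\frac{p+1}{2r+s}}\sigma^{-2p}\Big\}\log^6\frac{48}\delta
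\quad\text{when}\quad m\lesssim\frac{m_0}{\log^{10}N},\qquad m_0:=N^{\frac{2r+s-1}{4r+2s}},
\end{equation}
where $m$ is the number of machines. The optimal rate thus requires $\sigma\to\infty$, and the method is treated as a vanishing perturbation of least squares. We ask what happens when $\sigma$ stays fixed. The local estimators are then nonlinear in the noise, and they have a bias that averaging does not remove.

We make three contributions.

First, for $1/2<r\le1$ we prove the optimal rate at a fixed scale, without moment conditions, on up to $\min\{m_0^2,m_0/\alpha\}$ machines, apart from a logarithmic factor. Here $\alpha\in[0,1]$ is the asymmetry of the noise. The factor $\log^6(1/\delta)$ becomes an additive term $\sqrt{\log(1/\delta)/N}$. For example, take the Welsch loss and $r=s=1$. Then \eqref{eq:old} needs bounded noise, $\sigma\ge N^{1/2}$ and at most $N^{1/3}$ machines. We allow Cauchy noise, a constant $\sigma$ and nearly $N^{2/3}$ machines.

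Second, we prove a matching lower bound for every $\alpha$, including values that depend on $N$.

Third, under the hypotheses of \cite{MMG} and for all $r>1/2$, we replace $N^{(p+1)/(2r+s)}\sigma^{-2p}$ by $\sigma^{-2p}\log N$ and allow polynomially more machines.

Section~\ref{sec:setting} describes the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:decomp} develops the error decomposition, and Section~\ref{sec:proofs} completes the proofs.

\section{Problem Setting and Distributed Kernel-based Robust Gradient Descent}\label{sec:setting}

Let $\mathcal X$ be a compact metric space and $K$ a Mercer kernel with $K(x,x)\le\kappa^2$, $\kappa\ge1$. Its reproducing kernel Hilbert space is $(\HK,\|\cdot\|_K)$, and $K_x=K(x,\cdot)$. The sample $D$ consists of $N\ge3$ independent draws from a law $\rho$ under which
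\[
y=f_\rho(x)+\epsilon .
\]
The noise may depend on $x$ and need not be integrable. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $L_Kf=\int f(x)K_x\,d\rho_X$.

The windowing function satisfies $G'_+(0)>0$ and $0<G'\le C_G$. The step size satisfies $0<\eta\le1/(\kappa^2\max\{G'_+(0),C_G\})$. Define the normalized score and step size by
\[
\psi(u)=\frac{uG'(u^2)}{G'_+(0)},\qquad\psi_\sigma(u)=\sigma\psi(u/\sigma),\qquad\gamma=\eta G'_+(0).
\]
The score is odd. For the Fair, Cauchy and Welsch losses it equals $u/(1+|u|)$, $u/(1+u^2/2)$ and $ue^{-u^2/2}$, respectively.

Split $D$ into parts $D_1,\dots,D_m$ of size $n=N/m$. The DKRGD algorithm of \cite{MMG} starts from $f_{1,D_j}=0$ and computes
\begin{equation}\label{eq:alg}
f_{t+1,D_j}=f_{t,D_j}-\frac\gamma n\sum_{(x,y)\in D_j}\psi_\sigma\big(f_{t,D_j}(x)-y\big)K_x,\qquad
\bar f_{T+1,D}=\frac1m\sum_{j=1}^mf_{T+1,D_j}.
\end{equation}
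We keep the stopping time $T=\lceil N^{1/(2r+s)}\rceil$ used there.

\section{Main Results}\label{sec:main}

The first two assumptions are the usual source and capacity conditions.

\begin{assumption}\label{a:source}
$f_\rho=L_K^ru_\rho$ with $r>1/2$ and $\|u_\rho\|_\rho\le R$.
\end{assumption}

\begin{assumption}\label{a:cap}
For some $s\in(0,1]$ and all $\lambda>0$, $\mathcal N(\lambda):=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$.
\end{assumption}

The next assumption holds for the three losses above.

\begin{assumption}\label{a:loss}
$\psi$ is differentiable, $\psi'(0)=1$, $|\psi|\le c_\psi$, $|\psi'|\le c_\psi$, and $\psi'$ is $c_\psi$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:noise}
$|\E[\psi_\sigma'(\epsilon)\mid x]-1|\le1/2$ almost surely.
\end{assumption}

Since $|\psi'(u)-1|\le c_\psi\min\{|u|,2\}$, Assumption~\ref{a:noise} holds whenever $\mathbb P(|\epsilon|>\sigma/(4c_\psi)\mid x)\le1/(8c_\psi)$. So it is enough that $\sigma$ exceed a multiple of one quantile of $|\epsilon|$.

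Define the \emph{asymmetry} and the \emph{score bias} of the noise by
\[
\alpha=\operatorname{ess\,sup}\big|\E[\operatorname{sign}\epsilon\mid x,|\epsilon|]\big|\in[0,1],\qquad
\beta_\sigma=\big\|\E[\psi_\sigma(\epsilon)\mid x]\big\|_\rho .
\]
If the noise has a conditional density $\varphi$, then $\alpha$ is the essential supremum of $|\varphi(u|x)-\varphi(-u|x)|/(\varphi(u|x)+\varphi(-u|x))$. The condition $\beta_\sigma=0$ is the usual centring in M-estimation. Conditionally symmetric noise has $\alpha=\beta_\sigma=0$.

Let $B\in(0,\infty]$ satisfy $|\epsilon|\le B$ almost surely; the value $B=\infty$ is allowed. For $0<\delta<1$ put
\[
M=\min\{B,\sigma\},\qquad\Lambda=\log\frac N\delta,\qquad\cS=N^{-\frac r{2r+s}}+\sqrt{\frac{\log(1/\delta)}N},
\]
\[
m_1=N^{1-\frac q{2r+s}},\qquad q=\begin{cases}1,&r\le1,\\ r-(1-s)\min\{r-1,\frac12\},&r>1.\end{cases}
\]
Thus $m_1=m_0^2$ for $r\le1$. For every $r>1/2$ we have $1\le q<r+\frac{1+s}2$, so $m_1/m_0$ is a positive power of $N$.

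\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:source}--\ref{a:noise} hold. There are constants $C_1,\tilde C$, depending only on $\kappa,\gamma,c_\psi,r,s,C_0$, with the following property. If $\sigma\ge C_1R$, $\beta_\sigma\le M/(C_1\sqrt T\log N)$ and
\begin{equation}\label{eq:m}
m\le\frac{\min\{m_1,\,m_0/\alpha\}}{C_1\Lambda^3},
\end{equation}
where $m_0/0=\infty$, then with confidence at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\bar f_{T+1,D}-f_\rho\|_\rho\le\tilde C\Big((R+M)\cS+\beta_\sigma+\frac{R\,\omega_\sigma}T\Big),
\qquad\omega_\sigma:=\sup_{|u|\le2B+C_1R}|\psi'_\sigma(u)-1|\le 2c_\psi .
\end{equation}
In particular, if $r\le1$ and $\beta_\sigma=0$, the error is $O((R+\sigma)\cS)$ for all $m\le\min\{m_0^2,m_0/\alpha\}/(C_1\Lambda^3)$.
\end{theorem}

The rate $N^{-r/(2r+s)}$ is minimax optimal already for Gaussian noise \cite{BM}. The next theorem shows that the number of machines is optimal too, even when the noise is bounded and $f_\rho$ is the conditional mean.

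\begin{theorem}\label{thm:lower}
Fix $r>1/2$, $s\in(0,1]$, $\sigma,R>0$, a loss satisfying Assumption~\ref{a:loss}, and a step size admissible for $\kappa=1$. There are finite constants $B,c,C>0$ such that the following holds for all $N$, $m$ and $\alpha\in[0,1]$. There exist $K$ and $\rho$ satisfying Assumptions \ref{a:source}, \ref{a:cap} and \ref{a:noise} with $\kappa=C_0=1$, with asymmetry at most $\alpha$, $\beta_\sigma=0$, $\E[\epsilon|x]=0$ and $|\epsilon|\le B$, for which, with probability at least $1/2$,
\[
\|\bar f_{T+1,D}-f_\rho\|_\rho\ge\max\Big\{c\varrho^r,\ c\,\alpha m_0\min\{\varrho,\varrho^{-1}\}-C\Big\}N^{-\frac r{2r+s}},\qquad\varrho=\frac m{m_0^2}.
\]
The maximum tends to infinity whenever $m/\min\{m_0^2,m_0/\alpha\}\to\infty$.
\end{theorem}

The last theorem returns to the setting of \cite{MMG} and needs no smoothness of the loss.

\begin{theorem}\label{thm:bounded}
Let Assumptions \ref{a:source} and \ref{a:cap} hold, with $\E[\epsilon|x]=0$ and $B<\infty$. There are $C_1,\tilde C$, depending only on $\kappa,\gamma,r,s,C_0$, such that the following holds with $\chi_\sigma=\sup_{|u|\le2B+C_1R}|\psi_\sigma(u)-u|$. If $\chi_\sigma\le B/(C_1\sqrt T)$ and $m\le m_1/(C_1\Lambda^3)$, then with confidence at least $1-\delta$,
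\[
\|\bar f_{T+1,D}-f_\rho\|_\rho\le\tilde C\big((R+B)\cS+\chi_\sigma\log N\big).
\]
\end{theorem}

The condition $|G'(u)-G'_+(0)|\le c_pu^p$ of \cite{MMG} gives $\chi_\sigma=O(\sigma^{-2p})$. Hence the restriction on $\chi_\sigma$ excludes only scales at which the bound \eqref{eq:old} diverges. The optimal rate now needs $\sigma^{2p}\gtrsim N^{r/(2r+s)}\log N$ instead of $\sigma^{2p}\ge N^{(p+1+r)/(2r+s)}$. For Huber's loss, $\chi_\sigma=0$ once $\sigma\ge2B+C_1R$.

\begin{remark}
Our bounds on $m$ match for $1/2<r\le1$, up to the factor $\Lambda^3$. The lower bound concerns the prescribed stopping time and the worst case over kernels and distributions, which may depend on $N$. For $r>1$, \eqref{eq:main} gives the optimal rate only if $\omega_\sigma=O(T^{1-r})$, and we do not claim that $m_1$ is sharp. Huber's loss does not satisfy Assumption~\ref{a:loss}. Unlike \eqref{eq:old}, our conditions on $m$ involve $\delta$, through $\Lambda$.
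\end{remark}

\section{Related Work}\label{sec:related}

The closest work is \cite{MMG}, which extends the single-machine analysis of Guo, Hu and Shi \cite{GHS}. Both bound the difference between the robust gradient and the least squares gradient in norm, and this forces $\sigma$ to grow. We linearize around the population Hessian of the robust loss instead.

For least squares gradient descent, Lin and Zhou \cite{LZ} obtained optimal rates in probability on about $N^{(r-1/2)/(2r+s)}$ machines. For $r\le1$, Lin and Cevher \cite{LC} reached every exponent below that of $m_0^2$, in expectation. So the order $m_0^2$ is known for estimators that are linear in the outputs, and Theorem~\ref{thm:bounded} uses the bias--variance splitting of \cite{ZDW,LC}. Theorems \ref{thm:main} and \ref{thm:lower} determine when a nonlinear robust estimator keeps this order: up to logarithms, exactly when $\alpha\lesssim1/m_0$.

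On one machine, Wen, Betken and Koolen \cite{WBK} proved almost optimal rates for a global minimizer of the regularized Cauchy risk, under symmetric noise with a logarithmic moment. Early stopping with convex losses is studied in \cite{WYW}, and least squares with finitely many noise moments in \cite{MMMG}. The role of the second-order bias in averaging parametric M-estimators is analyzed in \cite{RN}. For distributed quantile regression, see \cite{VCC,Lian}.

It is classical that odd equivariant estimators are unbiased under symmetric noise \cite{And}. This does not apply directly to \eqref{eq:alg}, which starts at $0$ and not at $f_\rho$. To compare the two starting points one must control the fitted values. The usual bound on the $\HK$-norm of the local noise is of order $\sqrt{T^{1+s}/n}$, which diverges when $n$ is close to $T$. Our main technical step, Proposition~\ref{p:flip}, controls the fitted values without this norm. The passage from symmetric to asymmetric noise uses the Margulis--Russo differentiation formula; see \cite{BLM}.

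\section{Error Decomposition}\label{sec:decomp}

\subsection{Preliminaries}

We work under the hypotheses of Theorem~\ref{thm:main}. Constants $C,c$ depend only on the parameters listed there. They do not depend on $C_1$, which is chosen last. Put $\tau=\sqrt{T\Lambda/n}$. Since $T\le2N^{1/(2r+s)}$, the condition $m\le m_1/(C_1\Lambda^3)$ gives
\begin{equation}\label{eq:small}
n\ge cC_1\Lambda^3T^q,\qquad\tau\log N\le CC_1^{-1/2}.
\end{equation}
So $\tau\log N$ is as small as we please. Note also that $2\le T\le N$.

Let $L$ be $L_K$ acting on $\HK$, and let $\lambda=1/T$. For a function $f$ and an operator $X$ define
\[
\|f\|_\pm=\|(L+\lambda I)^{\pm1/2}f\|_K,\qquad\|X\|_\diamond=\|(L+\lambda I)^{-1/2}X(L+\lambda I)^{-1/2}\|.
\]
The norms $\|\cdot\|_\pm$ are dual under $\langle\cdot,\cdot\rangle_K$, and
\[
\|Xf\|_-\le\|X\|_\diamond\|f\|_+,\quad\|f\|_\rho\le\|f\|_+,\quad\|K_x\|_-\le\kappa\sqrt T,\quad\E\|K_x\|_-^2\le C_0T^s.
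\]
In particular $\|f\|_\infty\le\kappa\sqrt T\|f\|_+$. Set
\[
A=\E[\psi'_\sigma(\epsilon)K_x\otimes K_x],\quad\xi=\E[\psi_\sigma(\epsilon)K_x],\quad P=I-\gamma A,\quad Q=I-\gamma L,\quad h_k=Q^kf_\rho .
\]
Then $\frac12L\preceq A\preceq\frac32L$ and $\|\xi\|_-\le\beta_\sigma$. We will often use that $|\psi_\sigma(\epsilon)|\le c_\psi M$, that $M\le\sigma$, and that $\psi_\sigma'$ is even and $(c_\psi/\sigma)$-Lipschitz.

We omit the index of the machine, write $(x_i,\epsilon_i)_{i\le n}$ for its data, and denote the average over machines by $\avg$. For $w\in\mathbb R^n$ let $L_n[w]=\frac1n\sum_iw_iK_{x_i}\otimes K_{x_i}$, and let $L_n=L_n[\mathbf 1]$. Let $\Omega$ be the event that, on every machine and for all $k<T$,
\begin{gather}
\|L_n-L\|_\diamond+\|L_n[(\psi'_\sigma(\epsilon_i))_i]-A\|_\diamond\le C\tau,\qquad\frac1n\sum_i\|K_{x_i}\|_-^2\le CT^s,\label{eq:O1}\\
\|(L_n-L)h_k\|_-\le C\|h_k\|_K\sqrt{T^s\Lambda/n},\qquad\|\avg L_n-L\|_\diamond\le C\sqrt{T\Lambda/N}.\label{eq:O2}
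\end{gather}
Lemma~\ref{l:event} below shows that $\mathbb P(\Omega)\ge1-\delta/4$. Throughout this section we work on $\Omega$. There $\|L_n\|_\diamond\le2$, and hence
\begin{equation}\label{eq:emp}
\frac1n\sum_if(x_i)^2\le2\|f\|_+^2,\qquad\Big\|\frac1n\sum_iw_iK_{x_i}\Big\|_-^2\le\frac2n\sum_iw_i^2,\qquad\|L_n[w]\|_\diamond\le2\max_i|w_i|.
\end{equation}

Put $\nu=\min\{r,1\}-\frac12$. For $t\le T$, call self-adjoint operators $H_0,\dots,H_{t-1}$ \emph{admissible} if
\[
\|H_k-A\|_\diamond\le\theta_k:=\theta\big((k+1)^{-\nu}+1/\log N\big),
\]
where $\theta$ is the constant in the next lemma. Write $\Pi_{t,k}=(I-\gamma H_{t-1})\cdots(I-\gamma H_k)$ and $\Pi_{t,t}=I$. The $H_k$ need not be positive or commute. The lemma is proved in the Appendix.

\begin{lemma}\label{l:prop}
There is a constant $\theta>0$ such that, for every admissible sequence, all $f\in\HK$ and all real $c_k$,
\begin{gather}
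\|\Pi_{t,k}f\|_+\le\frac{C\|f\|_-}{t-k+1},\qquad\Big\|\sum_{k<t}c_k\Pi_{t,k+1}f\Big\|_+\le C\max_k|c_k|\,\|f\|_-,\label{eq:P1}\\
\|\Pi_{t,0}f_\rho\|_+\le CR(t+1)^{-\nu-1/2},\qquad\|\Pi_{t,0}f_\rho\|_K\le CR(t+1)^{-\nu}.\label{eq:P2}
\end{gather}
\end{lemma}

By duality, \eqref{eq:P1} also holds for the adjoints. It also shows that
\begin{equation}\label{eq:P3}
d_0=0,\ \ d_{k+1}=(I-\gamma H_k)d_k+\gamma(f+g_k)\quad\Longrightarrow\quad\|d_t\|_+\le C\big(\|f\|_-+\log N\max_{k<t}\|g_k\|_-\big).
\end{equation}

\subsection{Error decomposition I: separating the signal from the noise}

The local error $e_t=f_{t+1,D_j}-f_\rho$ satisfies
\[
e_0=-f_\rho,\qquad e_{t+1}=e_t-\gamma\Psi(e_t),\qquad\Psi(f):=\frac1n\sum_i\psi_\sigma(f(x_i)-\epsilon_i)K_{x_i}.
\]
We compare it with an approximate solution that starts at zero.

\begin{proposition}\label{p:compare}
There is a constant $c_0\in(0,1]$ with the following property. Let $\hat z_0=0$ and $\hat z_{t+1}=\hat z_t-\gamma\Psi(\hat z_t)-\gamma(\xi+g_t)$, and put $\Delta=\beta_\sigma+\log N\max_{t<T}\|g_t\|_-$. If
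\begin{equation}\label{eq:ref}
\max_{i\le n,\,t\le T}|\hat z_t(x_i)|+\sqrt T\Delta\le c_0M/\log N,
\end{equation}
then $\|e_T-\hat z_T+\Pi_{T,0}f_\rho\|_+\le C\Delta$ for an admissible sequence with $\|H_k-L_n\|_\diamond\le2\omega_\sigma$.
\end{proposition}

\begin{proof}
The difference $d_t=e_t-\hat z_t$ satisfies $d_{t+1}=(I-\gamma H_t)d_t+\gamma(\xi+g_t)$, where $H_t=L_n[w]$ and
\[
w_i=\int_0^1\psi'_\sigma\big(\hat z_t(x_i)+vd_t(x_i)-\epsilon_i\big)\,dv .
\]
Suppose that $H_0,\dots,H_{t-1}$ are admissible. Then $\|d_t+\Pi_{t,0}f_\rho\|_+\le C\Delta$ by \eqref{eq:P3}. By \eqref{eq:P2} and \eqref{eq:ref},
\begin{equation}\label{eq:res}
|\hat z_t(x_i)|+|d_t(x_i)|\le CR(t+1)^{-\nu}+Cc_0M/\log N.
\end{equation}
Comparing $w_i$ with $\psi_\sigma'(\epsilon_i)$ and using \eqref{eq:O1} and \eqref{eq:emp}, we get
\[
\|H_t-A\|_\diamond\le C\tau+C(R/\sigma)(t+1)^{-\nu}+Cc_0/\log N.
\]
This is at most $\theta_t$ if $c_0$ is small and $C_1$ is large. By induction the whole sequence is admissible. Finally, \eqref{eq:res} bounds every argument of $\psi_\sigma'$ above by $2B+C_1R$ in modulus, so $|w_i-1|\le\omega_\sigma$.
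\end{proof}

\begin{proposition}\label{p:signal}
If each machine has an admissible sequence with $\|H_k-L_n\|_\diamond\le2\omega$, then
\[
\|\avg\Pi_{T,0}f_\rho\|_+\le CR(\cS+\omega/T).
\]
\end{proposition}

\begin{proof}
For $r\le1$ this follows from \eqref{eq:P2}. Let $r>1$. For $k\le T$, spectral calculus gives
\[
\|h_k\|_+\le CR(k+1)^{-r},\qquad\|h_k\|_K\le CR(k+1)^{1/2-r},\qquad\|Q^kf\|_+\le C\|f\|_-/(k+1).
\]
We use the telescoping identity $\Pi_{T,k}-Q^{T-k}=-\gamma\sum_{l=k}^{T-1}\Pi_{T,l+1}(H_l-L)Q^{l-k}$. Together with \eqref{eq:P1}, it shows that $X_k=\Pi_{T,k+1}-Q^{T-k-1}$ satisfies
\[
\|X_kf\|_+\le C(\omega+\tau)\frac{\log N}{T-k}\|f\|_-.
\]
With $k=0$ the identity gives
\[
\Pi_{T,0}f_\rho=h_T-\gamma\sum_{k<T}\Pi_{T,k+1}(H_k-L_n)h_k-\gamma\sum_{k<T}Q^{T-k-1}(L_n-L)h_k-\gamma\sum_{k<T}X_k(L_n-L)h_k.
\]
Since $\sum_{k<T}(k+1)^{-r}/(T-k)\le C/T$, the first sum has norm at most $CR\omega/T$. The second is linear in $L_n$. By \eqref{eq:O2}, its average has norm at most $CR\sqrt{\Lambda/(TN)}\le CR\cS$.

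For the third sum put $b=\min\{r-1,\frac12\}$. By \eqref{eq:O1} and \eqref{eq:O2},
\[
\|(L_n-L)h_k\|_-\le CR\tau(k+1)^{-r}\min\{1,(k+1)T^{s-1}\}^{1/2}\le CR\tau\,T^{-(1-s)b}(k+1)^{-1}.
\]
Use the first bound for the part proportional to $\omega$ and the second for the part proportional to $\tau$. The third sum is then at most
\[
CR\Big(\frac{\omega\,\tau\log N}T+\frac{\Lambda^3T^{-(1-s)b}}n\Big)\le CR\Big(\frac\omega T+T^{-r}\Big),
\]
by \eqref{eq:small} and $q+(1-s)b=r$.
\end{proof}

\subsection{Error decomposition II: the signs of the noise}

Write $\epsilon_i=\varsigma_i|\epsilon_i|$, with an independent fair sign when $\epsilon_i=0$. Let $\mathcal G$ be the $\sigma$-field generated by all $N$ pairs $(x_i,|\epsilon_i|)$. Given $\mathcal G$, the signs are independent, and their means $\mu_i$ satisfy $|\mu_i|\le\alpha$. Since $\psi_\sigma'$ is even, $\Omega\in\mathcal G$. We fix these pairs and regard everything as a function of $\varsigma\in\{-1,1\}^n$. For such a function, $F^i$ is its value after $\varsigma_i$ is flipped, and $\nabla_iF=F^i-F$.

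We modify the score so that the iteration is stable for \emph{every} sign vector. Let $0<a\le c_0M/\log N$. Let $\pi$ be the odd function whose derivative equals $1$ on $[0,a]$, decreases linearly to $0$ on $[a,2a]$, and vanishes afterwards. Define
\[
\phi(u,\epsilon)=\psi_\sigma(\pi(u)-\epsilon)+\psi'_\sigma(\epsilon)(u-\pi(u)),\qquad\Phi(f)=\frac1n\sum_i\phi(f(x_i),\epsilon_i)K_{x_i},
\]
and let $z_0=0$, $z_{t+1}=z_t-\gamma\Phi(z_t)$. We record three properties.
\begin{enumerate}
\item[(a)] $\Phi(f)=\Psi(f)$ if $\max_i|f(x_i)|\le a$.
\item[(b)] $\phi(-u,-\epsilon)=-\phi(u,\epsilon)$, so $z_t$ is an odd function of $\varsigma$.
\item[(c)] The function $\partial_u\phi-\psi'_\sigma(\epsilon)=\pi'(u)[\psi'_\sigma(\pi(u)-\epsilon)-\psi'_\sigma(\epsilon)]$ is bounded by $2c_\psi a/\sigma$ and is $(3c_\psi/\sigma)$-Lipschitz in $u$.
\end{enumerate}
By (c), \eqref{eq:O1} and \eqref{eq:emp}, every derivative of $\Phi$ is within $C(\tau+a/\sigma)$ of $A$ in $\|\cdot\|_\diamond$. The same holds for every \emph{secant} of $\Phi$, meaning the average of its derivative along a segment. After decreasing $c_0$, any sequence of such operators is admissible.

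\begin{proposition}\label{p:flip}
For all $\varsigma$, $t\le T$ and $g\in\HK$, with $C$ independent of $a$,
\begin{equation}\label{eq:flip}
\|\nabla_iz_t\|_+\le\frac{CM}n\|K_{x_i}\|_-,\qquad\sum_{i=1}^n\langle\nabla_iz_t,g\rangle_K^2\le\frac{CM^2}n\|g\|_-^2.
\end{equation}
\end{proposition}

The second bound is smaller, by a factor of order $T^s$, than what the first would give.

\begin{proof}
Subtracting the two recursions gives
\[
\nabla_iz_{t+1}=\nabla_iz_t-\gamma\big(\Phi(z^i_t)-\Phi(z_t)\big)+\frac\gamma nc_{i,t}K_{x_i},
\]
where $\Phi$ is formed with the unflipped noise and, with $u=\pi(z_t^i(x_i))$,
\[
c_{i,t}=\phi(z_t^i(x_i),\epsilon_i)-\phi(z_t^i(x_i),-\epsilon_i)=-\psi_\sigma(\epsilon_i-u)-\psi_\sigma(\epsilon_i+u).
\]
The terms linear in $u$ cancel, so $|c_{i,t}+2\psi_\sigma(\epsilon_i)|\le c_\psi u^2/\sigma$. In particular $|c_{i,t}|\le CM$. Writing $\Phi(z_t^i)-\Phi(z_t)$ with a secant and applying \eqref{eq:P1} proves the first bound.

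That secant depends on $i$. To sum over $i$ we use instead the derivative $H_t$ of $\Phi$ at $z_t$. By (c), and since $u^2\le2\pi(z_t(x_i))^2+2(\nabla_iz_t)(x_i)^2$,
\begin{gather}
\nabla_iz_{t+1}=(I-\gamma H_t)\nabla_iz_t-\frac{2\gamma}n\psi_\sigma(\epsilon_i)K_{x_i}+\frac\gamma n\sum_{l=1}^nE_t(i,l)K_{x_l},\label{eq:tangent}\\
|E_t(i,l)|\le\frac C\sigma\Big(\pi(z_t(x_l))^2\,\mathbf 1_{i=l}+(\nabla_iz_t)(x_l)^2\Big).\label{eq:E}
\end{gather}
Let $V=\max_{t\le T,\,l\le n}\sum_i(\nabla_iz_t)(x_l)^2$. The matrix with entries $(\nabla_iz_t)(x_l)^2$ has column sums at most $V$. By \eqref{eq:emp} and the first bound, its row sums are at most $CM^2T/n$. Schur's test therefore bounds the spectral norm of $E_t$:
\[
\|E_t\|\le C\big(a^2/\sigma+\sqrt{TV/n}\big).
\]
Put $v_k=\Pi_{t,k+1}^*g$. Solving \eqref{eq:tangent} gives
\[
\langle\nabla_iz_t,g\rangle_K=-\frac{2\gamma}n\psi_\sigma(\epsilon_i)\sum_{k<t}v_k(x_i)+\frac\gamma n\sum_{k<t}\sum_lE_k(i,l)v_k(x_l).
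\]
The adjoint form of \eqref{eq:P1} gives $\|\sum_kv_k\|_+\le C\|g\|_-$ and $\sum_k\|v_k\|_+\le C\log N\,\|g\|_-$. Taking Euclidean norms in $i$ and using \eqref{eq:emp}, we obtain
\begin{equation}\label{eq:self}
\Big(\sum_i\langle\nabla_iz_t,g\rangle_K^2\Big)^{1/2}\le\frac C{\sqrt n}\big(M+\tau\log N\sqrt V\big)\|g\|_-.
\end{equation}
Taking $g=K_{x_l}$ and maximizing over $t$ and $l$ yields $\sqrt V\le CM\sqrt{T/n}+C\tau^2\log N\sqrt V$. By \eqref{eq:small}, it follows that $V\le CM^2T/n$. Inserting this into \eqref{eq:self} proves the second bound.
\end{proof}

Now take $a=C_*M\tau$, where the constant $C_*$ is fixed in Section~\ref{sec:pf1}. This is allowed by \eqref{eq:small}. Derivatives and secants of $\Phi$ are then within $C\tau$ of $A$, with $C$ depending on $C_*$. Define
\[
z_t^*=\E[z_t\mid\mathcal G],\qquad\xi_n=\frac1n\sum_i\psi_\sigma(\epsilon_i)K_{x_i},\qquad\zeta=\E[\xi_n\mid\mathcal G]=\frac1n\sum_i\mu_i\psi_\sigma(|\epsilon_i|)K_{x_i}.
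\]
For symmetric noise, $z_t^*=0$ by (b). In general $z_t^*$ follows a linear recursion up to a small error.

\begin{proposition}\label{p:mean}
For $t<T$ we have $z^*_{t+1}=Pz^*_t+\gamma(\zeta+g_t^*)$, where
\[
\|g_t^*\|_-\le C\tau\big(\|\zeta\|_-+\alpha M\sqrt{T^s/n}\big).
\]
\end{proposition}

\begin{proof}
For $0\le v\le1$ let $\E_v$ denote expectation over independent signs with means $v\mu_i$. Put $\mathcal DF=-\frac12\sum_i\mu_i\varsigma_i\nabla_iF$. The expectation is multilinear in the means, so $\frac d{dv}\E_vF=\E_v\mathcal DF$. By (b), $\E_0z_t=0$. Hence
\begin{equation}\label{eq:russo}
z_t^*=\int_0^1\E_v\mathcal Dz_t\,dv.
\end{equation}
Summing \eqref{eq:tangent} with weights $-\mu_i\varsigma_i/2$ gives
\[
\mathcal Dz_{t+1}=(I-\gamma H_t)\mathcal Dz_t+\gamma(\zeta+W_t),\qquad W_t=\frac1n\sum_lw_lK_{x_l}.
\]
By \eqref{eq:E}, $|w_l|\le C\alpha\sigma^{-1}(a|z_t(x_l)|+V_l)$, where $V_l=\sum_i(\nabla_iz_t)(x_l)^2$. From \eqref{eq:flip}, \eqref{eq:emp} and \eqref{eq:O1},
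\[
\max_lV_l\le\frac{CM^2T}n,\qquad\frac1n\sum_lV_l\le2\sum_i\|\nabla_iz_t\|_+^2\le\frac{CM^2T^s}n.
\]
The product of these two bounds controls $\frac1n\sum_lV_l^2$. Moreover $\Phi(0)=-\xi_n$, so \eqref{eq:P3}, applied to secants, gives $\|z_t\|_+\le C\|\xi_n\|_-$. By \eqref{eq:emp} we conclude that
\[
\max_{t<T}\|W_t\|_-\le W:=C\alpha\tau\big(\|\xi_n\|_-+M\sqrt{T^s/n}\big).
\]
Now \eqref{eq:P3} gives $\|\mathcal Dz_t\|_+\le C(\|\zeta\|_-+W\log N)$. Therefore
\[
\|\mathcal Dz_{t+1}-P\mathcal Dz_t-\gamma\zeta\|_-=\gamma\|W_t-(H_t-A)\mathcal Dz_t\|_-\le C(\tau\|\zeta\|_-+W).
\]
Finally, $\E_v\xi_n=v\zeta$, so $\E_v\|\xi_n\|_-\le\|\zeta\|_-+CM\sqrt{T^s/n}$ by independence and \eqref{eq:O1}. Integrating as in \eqref{eq:russo} finishes the proof.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminary lemmas}

We use three known inequalities. For $u>0$, each holds with probability at least $1-e^{-u}$, and $C$ is universal.

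\begin{enumerate}
\item[(I)] Talagrand's inequality \cite{KR}. If $Y_i$ are independent centred vectors in a separable Hilbert space and $\|Y_i\|\le b$, then
\[
\Big\|\sum_iY_i\Big\|\le C\Big[\Big(\sum_i\E\|Y_i\|^2\Big)^{1/2}+\Big(u\sup_{\|g\|\le1}\sum_i\E\langle Y_i,g\rangle^2\Big)^{1/2}+bu\Big].
\]
\item[(II)] The operator Bernstein inequality \cite{Min,Tropp}. If $X_i$ are i.i.d.\ centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le b$ and $\E X_i^2\preceq\Sigma$, then
\[
\Big\|\frac1n\sum_{i\le n}X_i\Big\|\le C\big(\sqrt{\|\Sigma\|u'/n}+bu'/n\big),\qquad u'=u+\log(4\operatorname{Tr}\Sigma/\|\Sigma\|).
\]
\item[(III)] \cite[Theorem 6.7]{BLM}. If $F$ is a real function of independent, possibly biased signs and $\sum_i(F-F^i)_+^2\le v$ everywhere, then $F\le\E F+\sqrt{2vu}$.
\end{enumerate}
All union bounds below involve at most $CN^2$ events, so $u=C\Lambda$ suffices for them.

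\begin{lemma}\label{l:event}
$\mathbb P(\Omega)\ge1-\delta/4$.
\end{lemma}

\begin{proof}
For the operator bounds, centre the operators $w_iK_{x_i}\otimes K_{x_i}$, where $w_i=1$ or $w_i=\psi'_\sigma(\epsilon_i)$, and multiply them on both sides by $(L+\lambda I)^{-1/2}$. Then (II) applies with $b=CT$ and $\Sigma=CT(L(L+\lambda I)^{-1}+g\otimes g)$ for any unit vector $g$. We have $\|\Sigma\|\le CT$ and $\operatorname{Tr}\Sigma/\|\Sigma\|\le C_0T^s+1$. This gives the local and the pooled bounds.

The variables $\|K_{x_i}\|_-^2$ are at most $\kappa^2T$ and have mean at most $C_0T^s$. By (I), their average is at most $C(T^s+\tau T^{s/2}+\tau^2)\le CT^s$.

In the norm $\|\cdot\|_-$, the vectors $h_k(x_i)K_{x_i}$ are bounded by $C\|h_k\|_K\sqrt T$ and have second moment at most $C\|h_k\|_K^2T^s$. So (I) gives the first bound in \eqref{eq:O2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

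Define
\[
\ell_t=\gamma\sum_{k<t}P^k(\zeta-\xi),\qquad\hat z_t=z_t-z_t^*+\ell_t.
\]
We will apply Proposition~\ref{p:compare} to $\hat z_t$.

\emph{Step 1: the linear term.} The vector $\zeta$ is an average of i.i.d.\ vectors $w_iK_{x_i}$ with mean $\xi$ and $|w_i|\le c_\psi\alpha M$. We claim that with probability at least $1-\delta/4$, on all machines,
\begin{equation}\label{eq:lin}
\|\zeta-\xi\|_-\le C\alpha M\sqrt{T^s\Lambda/n},\qquad\|\avg\ell_T\|_+\le CM\cS,\qquad\max_{t,l}|\ell_t(x_l)|\le CM\tau.
\end{equation}
The first bound follows from (I). Since $\E[w_i^2g(x_i)^2]\le CM^2\|g\|_+^2$, inequality (I) for the pooled sample, with $u=\log(12/\delta)$, gives
\[
\|\avg\zeta-\xi\|_-\le CM\big(\sqrt{T^s/N}+\sqrt{u/N}+\sqrt Tu/N\big)\le CM\cS.
\]
Here we used $Tu\le CN$. The second bound now follows from \eqref{eq:P1}.

For the third, condition on $x_l$ and put $g=\gamma\sum_{k<t}P^kK_{x_l}$. Then $\|g\|_\rho\le C\sqrt T$, $\|g\|_\infty\le CT$, and $\ell_t(x_l)=\frac1n\sum_i(w_ig(x_i)-\langle\xi,g\rangle_K)$. Each term of this average contributes at most $CMT/n$. The terms with $i\ne l$ are independent and centred, with total variance at most $CM^2T/n$. So (I) proves the claim.

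\emph{Step 2: the fluctuation due to the signs.} Condition on $\mathcal G$, on the event $\Omega$. Apply (III) to $\pm z_t(x_l)$, using \eqref{eq:flip} with $g=K_{x_l}$. With probability at least $1-\delta/4$, we get $|z_t(x_l)-z_t^*(x_l)|\le CM\tau$ for all $t$, all $l$ and all machines. Neither this constant nor those in \eqref{eq:lin} depend on $a$. We can therefore fix $C_*$ so that
\begin{equation}\label{eq:inside}
\max_{t,l}|\hat z_t(x_l)|\le C_*M\tau=a.
\end{equation}

Next regard $Y=\avg(z_T-z_T^*)$ and $F=\|Y\|_+$ as functions of all $N$ signs. Apply the Efron--Stein inequality to each coordinate of $Y$. With the first bound in \eqref{eq:flip} and with \eqref{eq:O1}, it gives $\E[F^2\mid\mathcal G]\le CM^2T^s/N$. For a given sign vector choose $g$ with $\|g\|_-=1$ and $F=\langle Y,g\rangle_K$. The second bound in \eqref{eq:flip} gives
\[
\sum_{i\le N}(F-F^i)_+^2\le\sum_{i\le N}\langle\nabla_iY,g\rangle_K^2\le m\cdot\frac{CM^2}{m^2n}=\frac{CM^2}N.
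\]
By (III), $F\le CM\cS$ with probability at least $1-\delta/4$. So, with total probability at least $1-\delta$, the event $\Omega$ occurs, \eqref{eq:lin} and \eqref{eq:inside} hold, and
\begin{equation}\label{eq:var}
\|\avg\hat z_T\|_+\le CM\cS.
\end{equation}

\emph{Step 3: the bias.} Let $b_t=z_t-\hat z_t=z_t^*-\ell_t$ and $J=\beta_\sigma+\alpha M\sqrt{T^s\Lambda/n}$. By Proposition~\ref{p:mean} and \eqref{eq:lin},
\[
b_{t+1}=Pb_t+\gamma(\xi+g_t^*),\qquad\|g_t^*\|_-\le C\tau J.
\]
Hence $\|b_t\|_+\le CJ$, by \eqref{eq:P3} and \eqref{eq:small}. By \eqref{eq:inside} and (a), $\Phi(z_t)=\Psi(\hat z_t)+H_t'b_t$ for a secant $H_t'$ of $\Phi$. Therefore
\[
\hat z_{t+1}=\hat z_t-\gamma\Psi(\hat z_t)-\gamma(\xi+g_t),\qquad g_t=g_t^*+(H_t'-A)b_t,\qquad\|g_t\|_-\le C\tau J.
\]
Condition \eqref{eq:m} gives $n\ge cC_1\alpha\Lambda^3T^{r+(1+s)/2}$. So the quantity $\Delta$ in Proposition~\ref{p:compare} satisfies
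\[
\Delta\le C\Big(\beta_\sigma+\alpha M\Lambda^2\frac{T^{(1+s)/2}}n\Big)\le C\Big(\beta_\sigma+\frac{MT^{-r}}{C_1}\Big).
\]
Since $r>1/2$, we have $T^{1/2-r}\log N\le C$. With the hypothesis on $\beta_\sigma$, this gives $\sqrt T\Delta\le CM/(C_1\log N)$. Together with \eqref{eq:inside} and \eqref{eq:small}, it verifies \eqref{eq:ref} for large $C_1$. Averaging the conclusion of Proposition~\ref{p:compare} over machines gives
\[
\|\bar f_{T+1,D}-f_\rho\|_\rho\le\|\avg\hat z_T\|_++\|\avg\Pi_{T,0}f_\rho\|_++C(\beta_\sigma+MT^{-r}).
\]
Now \eqref{eq:var} and Proposition~\ref{p:signal} give \eqref{eq:main}. For $r\le1$ the term $R\omega_\sigma/T$ is at most $CR\cS$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We give one example for each term of the maximum. Constants may depend on the quantities fixed in the theorem. Note that $\varrho\asymp T/n$ and $T^{(s-1)/2}\asymp m_0N^{-r/(2r+s)}$. We also use that an eigenvalue $\mu$ contributes at most $(\mu/\lambda)^s$ to $\mathcal N(\lambda)$.

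\emph{The first term.} Let $\mathcal X=\{0,1\}$, $K(x,x')=xx'$, $\rho_X(1)=\mu=1/(4n)$, $f_\rho(x)=R\mu^{r-1/2}x$ and $\epsilon=0$. All hypotheses hold. Since $\eta C_G\le1$, each local value $f_{t,D_j}(1)$ stays in $[0,f_\rho(1)]$. It is zero unless $D_j$ contains the input $1$, which has probability at most $1/4$. By Markov's inequality, $\bar f_{T+1,D}(1)\le f_\rho(1)/2$ with probability at least $1/2$. The error is then at least $R\mu^r/2\ge c\varrho^rN^{-r/(2r+s)}$.

\emph{The noise for the second term.} We first construct a bounded variable $\epsilon^\circ$ with
\[
\E\epsilon^\circ=\E\psi_\sigma(\epsilon^\circ)=0,\qquad|\E\psi'_\sigma(\epsilon^\circ)-1|\le\tfrac12,\qquad\varkappa:=\E[\psi_\sigma(\epsilon^\circ)\psi'_\sigma(\epsilon^\circ)]\ne0.
\]
For $u,v>0$, let $\mathsf P_{u,v}$ be the law on $\{u,-v\}$ with weights proportional to $\psi_\sigma(v)$ and $\psi_\sigma(u)$. Under it, $\psi_\sigma$ has mean zero, and the mean of $\psi_\sigma\psi_\sigma'$ is a positive multiple of $\psi_\sigma'(u)-\psi_\sigma'(v)$. Since $\psi$ is bounded and $\psi'(0)=1$, we can choose $u,v$ with $\psi'_\sigma(u)=3/4$ and $\psi_\sigma'(v)=7/8$. The mean of $\mathsf P_{w,v}$ tends to infinity with $w$. Mixing $\mathsf P_{u,v}$ with an arbitrarily small proportion of $\mathsf P_{w,v}$, or of its reflection, thus makes the mean zero and preserves the other properties.

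Let $\epsilon=\varsigma\epsilon^\circ$ be independent of $x$, where $\varsigma$ is an independent sign with mean $\alpha$. Its asymmetry is at most $\alpha$, and it has all the other required properties.

\emph{The design.} Let $d=\lfloor T^s\rfloor$ and $\mathcal X=\{0,\dots,d\}$. Give each of the points $1,\dots,d$ mass $1/T$. Let $f_\rho=0$ and
\[
K(x,x')=\vartheta\,\mathbf 1_{x=x'\ne0},\qquad\vartheta=c_2\min\{1,n/T\},
\]
with $c_2\le1$ chosen below. Then $\mathcal N(\lambda)\le d(T\lambda)^{-s}\le\lambda^{-s}$. Put $h=\gamma\vartheta$ and $S=hT\le c_2\min\{T,n\}$.

Condition on the inputs of one machine. Suppose that $k$ of them equal $1$, number these first, and put $Z=k/n$. The value $U_t=f_{t+1,D_j}(1)$ satisfies
\[
U_0=0,\qquad U_{t+1}=U_t+\frac hn\sum_{i\le k}\psi_\sigma(\epsilon_i-U_t).
\]
Let $\E_v$ be the conditional expectation when the signs have mean $v\in[0,\alpha]$. For every $v$ the variables $\psi_\sigma(\epsilon_i)$ are centred. Also $|U_{t+1}|\le(1+ChZ)|U_t|+h|\frac1n\sum_{i\le k}\psi_\sigma(\epsilon_i)|$. Hence
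\begin{equation}\label{eq:U}
\E_v\max_{t\le T}U_t^2\le CS^2Ze^{CSZ}/n.
\end{equation}

\emph{The bias.} Suppose $k\ge1$. Let $U'_t$ be the sequence obtained by omitting the term $i=1$; it also satisfies \eqref{eq:U}. Let $U_t'+d_t^\pm$ be the sequences obtained with $\epsilon_1=\pm\epsilon_1^\circ$, and put $d_t=(d_t^+-d_t^-)/2$. By multilinearity and exchangeability, $\frac d{dv}\E_vU_T=k\,\E_vd_T$.

Since $\psi_\sigma$ is bounded and Lipschitz, $|d_t^\pm|\le CSe^{CSZ}/n$. Put $Y_t=\frac1n\sum_{i=2}^k\psi_\sigma'(\epsilon_i-U_t')$, which is independent of $\epsilon_1^\circ$ and satisfies $|Y_t|\le CZ$. Taylor's formula and $1/n\le Z$ give
\[
d_{t+1}^\pm=\Big(1-hY_t-\frac hn\psi_\sigma'(\epsilon_1^\circ)\Big)d_t^\pm\pm\frac hn\psi_\sigma(\epsilon_1^\circ)-\frac hn\psi_\sigma'(\epsilon_1^\circ)U_t'+O\Big(hZ(d_t^\pm)^2+\frac hn(U_t')^2\Big).
\]
The term linear in $U_t'$ cancels in $d_t$. Solving the recursion for $d_t$, we obtain
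\[
d_T=\frac{\psi_\sigma(\epsilon_1^\circ)}n\,\Gamma\Big(\frac{\psi_\sigma'(\epsilon_1^\circ)}n\Big)+O\Big(Se^{CSZ}\Big[\frac{S^2Z}{n^2}+\frac{\max_t(U_t')^2}n\Big]\Big),\qquad
\Gamma(y)=h\sum_{t<T}\prod_{l=t+1}^{T-1}(1-hY_l-hy).
\]
For $|y|\le c_\psi/n$ we have $\Gamma'(y)=-h^2\binom T2+O(S^3Ze^{CSZ})$. The value $\Gamma(0)$ is independent of $\epsilon_1^\circ$, so it contributes nothing to $\E_vd_T$. Take expectations using \eqref{eq:U}, multiply by $k=nZ$, and integrate over $v\in[0,\alpha]$. Since $\E_0U_T=0$ by symmetry,
\[
\E_\alpha U_T=\frac\alpha n\Big[-h^2\binom T2\varkappa Z+O\big(S^3Z^2e^{CSZ}\big)\Big].
\]
This also holds for $k=0$.

The count $k$ is binomial with parameters $n$ and $1/T$, and $S\le\min\{T,n\}$. Its generating function gives $\E[Ze^{CSZ}]\le C/T$ and $\E[Z^2e^{CSZ}]\le CT^{-1}(T^{-1}+n^{-1})$, with constants independent of $c_2$. Since $h^2\binom T2\ge S^2/4$, a small choice of $c_2$ yields
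\[
|\E U_T|\ge\frac{\alpha S^2}{nT}\Big(\frac{|\varkappa|}4-Cc_2\Big)\ge c\alpha\min\{\varrho,\varrho^{-1}\},\qquad\E U_T^2\le\frac{CT}n.
\]
The same bounds hold at each of the points $1,\dots,d$, and the machines are independent. Therefore
\[
\|\E\bar f_{T+1,D}\|_\rho\ge c\alpha T^{(s-1)/2}\min\{\varrho,\varrho^{-1}\},\qquad\E\|\bar f_{T+1,D}-\E\bar f_{T+1,D}\|_\rho^2\le CT^s/N.
\]
Chebyshev's inequality gives the second term of the maximum.

Finally, let $\Theta=m/\min\{m_0^2,m_0/\alpha\}=\max\{\varrho,\alpha m_0\varrho\}$, and suppose $\Theta>1$. Either $\varrho\ge\Theta^{1/4}$, or $\alpha m_0\min\{\varrho,\varrho^{-1}\}\ge\Theta^{1/2}$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:bounded}}

Take $A=L$ and omit the term containing $\psi_\sigma'$ from \eqref{eq:O1}. Lemmas \ref{l:prop} and \ref{l:event} and Proposition~\ref{p:signal} then involve no assumption on the loss. On $\Omega$ the constant sequence $H_k=L_n$ is admissible. With $\Sigma_t=\gamma\sum_{k<t}\Pi_{t,k+1}$ and $u_{i,k}=e_k(x_i)-\epsilon_i$, we have
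\[
e_t=-\Pi_{t,0}f_\rho+z_t+\gamma\sum_{k<t}\Pi_{t,k+1}g_k,\qquad z_t=\frac1n\sum_i\epsilon_i\Sigma_tK_{x_i},\qquad g_k=\frac1n\sum_i\big(u_{i,k}-\psi_\sigma(u_{i,k})\big)K_{x_i}.
\]
By \eqref{eq:P1} and \eqref{eq:emp}, $\|\Sigma_tK_{x_i}\|_+\le C\|K_{x_i}\|_-$ and $\sum_i\langle\Sigma_tK_{x_i},g\rangle_K^2\le Cn\|g\|_-^2$. Apply (I) conditionally on the inputs, to each $z_t(x_l)$ and to $\avg z_T$. With probability at least $1-\delta/2$, on all machines,
\[
\max_{t,l}|z_t(x_l)|\le CB\tau\le B/2,\qquad\|\avg z_T\|_+\le CB\cS.
\]

Suppose that $|u_{i,k}|\le2B+C_1R$ for all $i$ and all $k<t$. Then $\|g_k\|_-\le\sqrt2\chi_\sigma$ by \eqref{eq:emp}. On $\Omega$ we have $L+\lambda I\preceq2(L_n+\lambda I)$, so spectral calculus gives $\|\Pi_{t,k+1}g_k\|_K\le C\chi_\sigma(t-k)^{-1/2}$. The last term of $e_t$ thus has supremum norm at most $C\sqrt T\chi_\sigma\le B/2$. With \eqref{eq:P2}, this gives $|u_{i,t}|\le2B+C_1R$, and by induction the bound holds for all $t\le T$.

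By \eqref{eq:P3}, the last term of $e_T$ has $\|\cdot\|_+$-norm at most $C\chi_\sigma\log N$. Averaging over machines and applying Proposition~\ref{p:signal} with $\omega=0$ completes the proof. \qed

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{l:prop}.}
Since $\frac12L\preceq A\preceq\frac32L$, the norms $\|(A+\lambda I)^{\pm1/2}f\|_K$ are equivalent to $\|f\|_\pm$. Since $2\nu\le1$, the L\"owner--Heinz inequality and Assumption~\ref{a:source} give
\[
\|(A+\lambda I)^{-\nu}f_\rho\|_K\le C\|(L+\lambda I)^{-\nu}f_\rho\|_K\le CR.
\]
The spectrum of $\gamma A$ lies in $[0,3/2]$, where $|1-u|\le e^{-u/3}$. So, for $t\le T$ and $0\le b\le1$,
\[
\|(A+\lambda I)^bP^t\|\le C(t+1)^{-b},\qquad\Big\|(A+\lambda I)\sum_{k<t}c_kP^k\Big\|\le C\max_k|c_k|.
\]
This proves the lemma when all $H_k$ equal $A$.

In general, each of the three vectors in the lemma is the value $d_t$ of a solution of $d_{l+1}=(I-\gamma H_l)d_l+g_l$, started at time $k$ for the first vector and at time $k=0$ for the other two. Let $d_l^0$ be the solution with the same initial value and forcing, but with $A$ in place of $H_l$. We have shown that $\|d_l^0\|_+\le W(l-k+1)^{-b}$, where $(W,b)$ is, respectively,
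\[
(C\|f\|_-,\,1),\qquad(C\max_l|c_l|\,\|f\|_-,\,0),\qquad(CR,\,\nu+\tfrac12).
\]
Moreover,
\begin{equation}\label{eq:duhamel}
d_t-d_t^0=-\gamma\sum_{l=k}^{t-1}P^{t-1-l}(H_l-A)d_l.
\end{equation}
Assume that $\|d_l\|_+\le2W(l-k+1)^{-b}$ for $k\le l<t$. Then
\[
\|d_t-d_t^0\|_+\le CW\sum_{l=k}^{t-1}\frac{\theta_l}{(t-l)(l-k+1)^b}\le\frac{CW}{(t-k+1)^b}\sum_{l=k}^{t-1}\theta_l\Big(\frac1{t-l}+\frac1{l-k+1}\Big).
\]
By the rearrangement inequality and $\sum_{i\le T}1/i\le2\log N$, the last sum is at most $2\theta(\sum_{i\ge1}i^{-1-\nu}+2)$. For small $\theta$ this closes the induction and proves the three bounds in $\|\cdot\|_+$.

For the bound in $\|\cdot\|_K$, use in \eqref{eq:duhamel} the estimate
\[
\|P^{t-1-l}f\|_K\le C(t-l)^{-1/2}\|f\|_-\le C\sqrt{t+1}\,(t-l)^{-1}\|f\|_-.
\]
The same computation gives $\|d_t-d_t^0\|_K\le CR(t+1)^{-\nu}$. \qed

\end{document}
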